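# A Schoenberg Theorem for Heavy-Tailed Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Zhang computed the limit of one positive definite kernel, the generalized min-max (GMM) kernel, on elliptical data with a finite first moment. We determine the limits of all positive definite kernels, for every number of moments. Let $\varphi_p(\rho)$ be the limit of the cosine after each coordinate $t$ is replaced by $\operatorname{sgn}(t)|t|^{p/2}$, where $0\le p\le2$. A function of the correlation $\rho$ is the limit of normalized kernels on all elliptical distributions with $p$ finite moments if and only if it is a power series in $\varphi_p$ with nonnegative coefficients of sum at most one. For $p=2$ this is Schoenberg's class. The classification extends to unequal scales, and it rests on an exact formula for the $t$-distribution that holds in every dimension.

It follows that no kernel reproduces the GMM limit with less than one moment, and that the optimal hashing exponent for $c$-approximate search at small distances is $c^{-\min(1+p,2)}$. We also construct a one-bit hash whose kernel needs no moments and estimates $\rho$ with variance arbitrarily close to the minimax value.

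## 1 Introduction

A similarity between vectors $x,y\in\mathbb R^n$ can serve as an inner product of features, or as the collision probability of a hash, only if it is positive definite. The standard example is
$$Cos(x,y)=\frac{\langle x,y\rangle}{\|x\|_2\|y\|_2}.$$
The cosine relies on second moments, which many datasets lack [12]. Li and Zhang [11] therefore studied the GMM kernel [10], which can be written as
$$GMM(x,y)=\frac{\|x\|_1+\|y\|_1-\|x-y\|_1}{\|x\|_1+\|y\|_1+\|x-y\|_1}.$$
They took the pairs $(x_i,y_i)$ to be iid elliptical, with correlation $\rho$ and scale ratio $\sigma$. They proved that under a finite first moment GMM converges almost surely to
$$f_\infty(\rho,\sigma)=\frac{1+\sigma-d}{1+\sigma+d},\qquad d=\sqrt{1+\sigma^2-2\sigma\rho}.\tag{1}$$

Thus GMM tolerates heavier tails than the cosine, but its limit is no longer $\rho$ and has a cusp at $\rho=\sigma=1$. Is such a trade forced? More generally, what can a kernel measure when the data have only $p$ moments?

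We give a complete answer, with no assumption on the form of the kernel. It may use ranks, estimated tail indices, or arbitrary interactions between coordinates. Write $t^{\langle a\rangle}=\operatorname{sgn}(t)|t|^a$, applied to vectors coordinatewise, and define the power-normalized cosine
$$C_p(x,y)=Cos\big(x^{\langle p/2\rangle},y^{\langle p/2\rangle}\big),\qquad 0\le p\le2,\tag{2}$$
with value $0$ if either vector is zero. We prove that, apart from a comparison of the two scales, **every kernel that has a distribution-free limit under $p$ moments has the same limit as a nonnegative power series in $C_p$.**

The closest earlier result is Schoenberg's theorem [17]. It identifies the continuous positive definite functions of $\rho$ on the Hilbert sphere as the power series in $\rho$ with nonnegative summable coefficients. Berg and Porcu [5] allow an additional group variable, such as $\log\sigma$. These results correspond to our case $p=2$ and do not detect tails. Power normalization is a common preprocessing step in image classification [14]. Raymaekers and Rousseeuw [16] study correlations of coordinatewise transformed data, and note that correcting their bias destroys positive definiteness. To our knowledge, the possible limits had not been classified for any $p<2$.

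Throughout, a *kernel* on $\mathbb R^n$ is a symmetric Borel function $K$ whose Gram matrices are positive semidefinite, normalized so that $K(x,x)\le1$. We begin with the $t$-distribution, which turns out to be the hardest case. All proofs are in the appendices.

## 2 Exact Means under the $t$-Distribution

Let $(Z,Z')$ be standard normal variables with correlation $\rho\in(-1,1)$. For $0\le p\le2$, put
$$\varphi_p(\rho)=\frac{\mathbb E(ZZ')^{\langle p/2\rangle}}{\mathbb E|Z|^p}.\tag{3}$$
Then $\varphi_2(\rho)=\rho$ and $\varphi_0(\rho)=\frac2\pi\arcsin\rho$. In general, $\varphi_p$ is a multiple of $\rho\,{}_2F_1(\frac12-\frac p4,\frac12-\frac p4;\frac32;\rho^2)$. Define the following class of functions on $(-1,1)$:
$$\mathcal P_p=\Big\{\sum_{k\ge0}c_k\varphi_p^k:\ c_k\ge0,\ \sum_kc_k\le1\Big\}.$$

**Theorem 1 (Exact Means).** *Let $(x_i,y_i)$ be iid copies of $(Z,Z')\sqrt{\nu/\chi^2_\nu}$, where $\nu>0$ and $\chi^2_\nu$ is independent of $(Z,Z')$. Put $p=\min(\nu,2)$.*

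- *For every $n$ and every kernel $K$ on $\mathbb R^n$, the function $\rho\mapsto\mathbb EK(x,y)$ belongs to $\mathcal P_p$.*
- *There are kernels $K_n$ with $K_n(x,y)\to g(\rho)$ in probability for every $\rho$ if and only if $g\in\mathcal P_p$. For $g=\sum c_k\varphi_p^k$, one can take $K_n=\sum c_kC_p^k$.*

For Cauchy data, for example, the signed square root followed by a dot-product kernel reproduces every possible limit.

As an illustration, consider the mean $f_1$ of GMM at $n=1$, computed in [11]. It does not depend on $\nu$, so letting $\nu\to0$ shows that it lies in $\mathcal P_0$. With $\theta=\arcsin\rho$, its expansion begins
$$\pi f_1=\log2+\Big(\frac\pi2-1\Big)\theta+\frac{1-\log2}{2}\theta^2+\frac{4-\pi}{12}\theta^3+\cdots,$$
and all further coefficients must also be nonnegative.

The proof has two parts. First, the conditional expectation operators of the bivariate $t$-distribution are decomposed along the spectrum of one differential operator. This operator generates the Student diffusion, whose spectral theory is known [4]. The decomposition writes the mean of a one-coordinate kernel as a mixture of hypergeometric functions of $\rho$.

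Second, all these functions are shown to have nonnegative coefficients in the single variable $\varphi_p$. This property survives tensor products, and so passes to $n$ coordinates. Coefficient questions for the inverses of related hypergeometric functions arise in work on Grothendieck-type inequalities [6, 7].

## 3 Classification Based on Elliptical Distributions

We use the model of [11]. The pairs $(x_i,y_i)$ are iid copies of
$$(X,Y)^\top=AUT,\qquad AA^\top=\begin{pmatrix}1&\sigma\rho\\ \sigma\rho&\sigma^2\end{pmatrix},\qquad -1<\rho<1,\ \ \sigma>0.\tag{4}$$
Here $U$ is uniform on the unit circle, and $T>0$ is independent of $U$. We need two more definitions.

- $\mathcal F_p$ is the set of continuous functions $f(\rho,\sigma)$ for which some sequence of kernels satisfies $K_n(x,y)\to f(\rho,\sigma)$ in probability under every distribution (4) with $\mathbb ET^p<\infty$. For $p=0$ there is no condition on $T$.
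- $\ell(x)=n^{-1}\sum_i\log|x_i|$, where zero coordinates are omitted from the sum.

The main result describes $\mathcal F_p$.

**Theorem 2 (Classification).** *Let $0\le p\le2$.*

- *A function $f$ belongs to $\mathcal F_p$ if and only if*
$$f(\rho,\sigma)=\sum_{k\ge0}\varphi_p(\rho)^k\int\cos(s\log\sigma)\,m_k(ds)\tag{5}$$
*for nonnegative measures $m_k$ on $[0,\infty)$ whose masses sum to at most one.*
- *Whenever $\mathbb ET^p<\infty$, the function (5) is the almost sure limit of the kernels*
$$\sum_{k\ge0}C_p(x,y)^k\int\cos\big(s(\ell(y)-\ell(x))\big)\,m_k(ds).\tag{6}$$
- *For $q>2$, we have $\mathcal F_q=\mathcal F_2$.*

One immediate consequence is that $f(\rho,\sigma)-f(0,\sigma)\le\varphi_p(\rho)$ for $\rho\ge0$. No kernel leaves a larger limiting gap between correlated and uncorrelated pairs than $C_p$.

Theorem 2 also determines how many moments a given similarity requires.

**Theorem 3 (Moment Thresholds).**

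- *Let $0\le p<2$ and $f\in\mathcal F_p$, and suppose that $g=f(\cdot,1)$ is not constant. Then for some $c>0$,*
$$g''(\rho)\ge c\,(1-\rho)^{-(3-p)/2},\qquad \tfrac12\le\rho<1.$$
*The function $\varphi_p$ attains this order. In particular, the classes $\mathcal F_p$ increase strictly on $[0,2]$.*
- *The GMM limit (1) belongs to $\mathcal F_p$ if and only if $p\ge1$.*
- *The equal-scale limit $f_\infty(\rho,1)$ needs no moments. It is the limit of the kernel $\tan^2\big(\frac\pi8(1+C_0(x,y))\big)$ under every distribution (4).*

So a singularity at $\rho=1$ is unavoidable below two moments. Smooth similarities, such as $\rho^k$ and the Gaussian kernel $e^{\gamma(\rho-1)}$, require exactly two. The first-moment assumption of [11] cannot be replaced by a lower moment, even if GMM is replaced by any other kernel with the same limit.

## 4 Near Neighbor Search

A *hash* is a jointly measurable random map $h:\mathbb R^n\to\mathbb Z$, drawn independently of the data. Its collision probability $\mathbb P_h(h(x)=h(y))$ is a kernel. GMM is a kernel of this type [10].

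Measure the distance between equal-scale vectors by $r=\sqrt{2(1-\rho)}$. Suppose the collision probabilities converge to $f$ as in the definition of $\mathcal F_p$, and $f(\cdot,1)$ is not constant. The cost of separating distance $r$ from distance $cr$ among $N$ stored vectors is governed by $N^{e_f}$, where
$$e_f(r,c)=\frac{\log f(1-r^2/2,1)}{\log f(1-c^2r^2/2,1)},\qquad c>1,\quad 0<cr<\sqrt2.$$
Let $e_p(r,c)$ be the infimum of $e_f(r,c)$ over all such sequences of hashes.

**Theorem 4 (Optimal Hashing Exponent).** *Let $0\le p\le2$, $u=\varphi_p(1-r^2/2)$ and $v=\varphi_p(1-c^2r^2/2)$. Then*
$$\frac{\log u}{\log v}\le e_p(r,c)\le\frac{(1-u)(1+v)}{(1+u)(1-v)},\qquad\text{and}\qquad\lim_{r\to0}e_p(r,c)=c^{-\min(1+p,\,2)}.$$

For $p=2$ this is the known Euclidean exponent $1/c^2$ [1, 13]. Given Theorem 2, the lower bound follows by the convexity argument of O'Donnell, Wu and Zhou [13]. The upper bound applies spherical cap hashing [2] after power normalization.

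The theorem shows that one moment is necessary and sufficient for the Euclidean exponent at small distances. By comparison, $1-f_\infty(1-r^2/2,1)\sim r$, so hashing GMM gives the exponent $1/c$ under the same assumption.

## 5 Estimation of $\rho$

Li and Zhang estimate $\rho$ by inverting the limit of GMM. Their asymptotic variance contains the factor $\mathbb ET^2/(\mathbb ET)^2$, which is unbounded over the elliptical family. How small can the worst-case variance of a kernel be?

Under the bivariate $t$-distribution with unknown scatter matrix, the information bound for $\rho$ is $\frac{\nu+4}{\nu+2}(1-\rho^2)^2$ (see [9]). Letting $\nu\to0$, no regular estimator has worst-case asymptotic variance below $2(1-\rho^2)^2$. This value is attained by Tyler's implicitly defined estimator [18]; see also [3]. We show that an explicit hashable kernel comes arbitrarily close to it.

Fix $\delta>0$ and $n\ge2$, and replace any zero coordinate by $1$. Draw independently a uniform ordered pair $i\ne j$, a uniform shift $\omega\in[0,1)$, and iid symmetric signs $\epsilon(k,s)$ for $k\in\mathbb Z$, $s=\pm1$. Define
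$$h(x)=\operatorname{sgn}(x_i)\;\epsilon\Big(\big\lfloor\delta^{-1}\log|x_i/x_j|+\omega\big\rfloor,\ \operatorname{sgn}(x_ix_j)\Big).$$
This applies random binning [15] to a ratio of coordinates. With $s_i=\operatorname{sgn}(x_iy_i)$ and $t_i=\log|y_i/x_i|$, let
$$K_\delta(x,y)=\frac1{n(n-1)}\sum_{i\ne j}\frac{s_i+s_j}2\Big(1-\frac{|t_i-t_j|}\delta\Big)_+.$$

**Theorem 5 (Nearly Minimax Variance).** *The function $K_\delta$ is a kernel, and $\mathbb P_h(h(x)=h(y))=(1+K_\delta(x,y))/2$. Under every distribution (4):*

- *$K_\delta(x,y)\to L_\delta(\rho)$ in probability, where $L_\delta$ is strictly increasing and does not depend on $T$ or $\sigma$.*
- *The estimator $\hat\rho_\delta=L_\delta^{-1}(K_\delta)$ satisfies $n^{1/2}(\hat\rho_\delta-\rho)\xrightarrow{D}N(0,V_\delta(\rho))$. The variance does not depend on $T$ or $\sigma$, and for each $\rho$,*
$$V_\delta(\rho)=2(1-\rho^2)^2+O(\delta^4)\qquad\text{as }\delta\to0.$$

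As in [11], this is the variance of the exactly computed kernel. Using finitely many hashes adds sampling noise.

## 6 Concluding Remarks

On elliptical data with $p\le2$ moments, the power-normalized cosine generates all kernel limits, as the ordinary cosine does in Schoenberg's theorem. This fixes the smoothness a similarity can have, the number of moments it needs, and the best hashing exponent at small distances.

The results concern kernels that, like GMM, see only the two vectors being compared. Rescaling each coordinate by a statistic of the whole dataset can lighten the tails and is not covered. We have also not determined which members of $\mathcal F_p$ are limits of collision probabilities, or the best rate of convergence to a given limit.

## A Proof of Theorem 1

### A.1 The function $\varphi_p$

Fix $0\le p\le2$, and put
$$\lambda_0=p^2/4,\qquad \mathcal D=(1-\rho^2)\partial_\rho^2+(p-1)\rho\,\partial_\rho.$$
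Let $u^0_\lambda$ and $u^1_\lambda$ solve $\mathcal Du=\lambda u$ with $(u(0),u'(0))=(1,0)$ and $(0,1)$, respectively. Their Taylor series converge for $|\rho|<1$, and the coefficients satisfy
$$(k+1)(k+2)u_{k+2}=(\lambda+k^2-pk)\,u_k.\tag{7}$$

Let $He_k$ be the monic Hermite polynomials, $\phi$ the standard normal density, and $e_k=\mathbb E[Z^{\langle p/2\rangle}He_k(Z)]$. Since $(zHe_k\phi)'=-(He_{k+2}+kHe_k)\phi$, integration by parts gives $e_{k+2}=(p/2-k)e_k$. Mehler's formula and Parseval's identity then give
$$\varphi_p(\rho)=\sum_{k\text{ odd}}\beta_k\rho^k,\qquad\beta_1>0,\qquad\beta_{k+2}=\frac{(k-p/2)^2}{(k+1)(k+2)}\beta_k,\qquad\sum_k\beta_k=1.$$
Hence $\varphi_p=\beta_1u^1_{\lambda_0}$. It is an analytic bijection of $(-1,1)$ with positive derivative, and $|\varphi_p(\rho)|\le|\rho|$.

For $p<2$ we have $\beta_{k+2}/\beta_k=1-(3+p)/k+O(k^{-2})$. So $\beta_k$ is asymptotic to a positive multiple of $k^{-(3+p)/2}$ along odd $k$. Summing the differentiated series gives, as $\rho\uparrow1$,
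$$\varphi_p''(\rho)\asymp(1-\rho)^{-(3-p)/2}\qquad(p<2),\tag{8}$$
and, for a constant $\kappa_p>0$,
$$1-\varphi_p(\rho)\sim \kappa_p\begin{cases}(1-\rho)^{(1+p)/2},&0\le p<1,\\ (1-\rho)\log\frac1{1-\rho},&p=1,\\ 1-\rho,&1<p\le2.\end{cases}\tag{9}$$

We will repeatedly use a closure property:
$$p_j\to p,\quad g_j\in\mathcal P_{p_j},\quad g_j\to g\text{ pointwise}\quad\Longrightarrow\quad g\in\mathcal P_p.\tag{10}$$
To prove it, pass to a subsequence along which every coefficient converges. The limits are nonnegative and sum to at most one. Since $\varphi_p(\rho)$ is continuous in $p$ and the $k$th term is bounded by $|\rho|^k$, dominated convergence applies.

### A.2 Positivity after a change of variable

**Lemma 1.** *For $\lambda\ge0$, the function $u^0_\lambda$ is a power series in $\varphi_p$ with nonnegative coefficients, convergent for $|\rho|<1$. The same holds for $u^1_\lambda$ when $\lambda\ge\lambda_0$.*

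*Proof.* Use $w=u^1_{\lambda_0}=\varphi_p/\beta_1$ as the independent variable. Primes denote derivatives in $\rho$, and dots denote derivatives in $w$. Define
$$a=1-(1-\rho^2)(w')^2,\qquad b=\rho w'-w,\qquad z=w''/(w')^2.$$
These are analytic functions of $w$ that vanish at $0$. The equation $\mathcal Dw=\lambda_0w$ reads
$$(1-a)z=(1-\rho^2)w''=(1-p/2)^2w-(p-1)b.\tag{11}$$
Direct differentiation gives $\dot a=2\rho w'-2(1-\rho^2)w''$ and $\dot b=\rho w''/w'$. Substituting (11) into the first identity, and then differentiating (11) itself, we obtain
$$\begin{aligned}
\dot a&=2(p-\lambda_0)w+2pb,\\
\dot b&=(w+b)z,\\
\dot z&=\frac{(1-p/2)^2+z\,[(p+1-2\lambda_0)w+(p+1)b]}{1-a}.
\end{aligned}$$
Since $p\le2$, we have $2\lambda_0\le p$. Every right-hand side is therefore a power series in $(w,a,b,z)$ with nonnegative coefficients. By induction on the degree, $a$, $b$ and $z$ have nonnegative Taylor coefficients in $w$. Also $b=O(w^2)$, so
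$$a=(p-\lambda_0)w^2+\sum_{j\ge3}a_jw^j,\qquad a_j\ge0.$$

Now write a solution of $\mathcal Du=\lambda u$ as $u=G(w)$. The chain rule gives
$$(1-a)\ddot G+\lambda_0w\dot G=\lambda G.$$
For the Taylor coefficients $G_k$ of $G$, this says
$$(k+1)(k+2)G_{k+2}=\big[\lambda-\lambda_0k+(p-\lambda_0)k(k-1)\big]G_k+\sum_{j=3}^{k}a_j(k+2-j)(k+1-j)G_{k+2-j}.$$
The bracket equals $\lambda$ for $k=0$ and $\lambda-\lambda_0$ for $k=1$. For $k\ge2$ it is at least $\lambda+k(p-2\lambda_0)\ge0$.

For $u^0_\lambda$ we have $(G_0,G_1)=(1,0)$, so the sign of the bracket at $k=1$ is irrelevant. For $u^1_\lambda$ we have $(G_0,G_1)=(0,1)$ and $\lambda\ge\lambda_0$. In both cases induction gives $G_k\ge0$ for all $k$.

Finally, $G$ is real analytic on $(-1/\beta_1,1/\beta_1)$. By Pringsheim's theorem, a series with nonnegative coefficients and finite radius of convergence is singular at the positive point of that radius. The radius is therefore at least $1/\beta_1$. ∎

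### A.3 One coordinate

Rescaling the arguments of a kernel gives a kernel, so we may take $(X,Y)=S(Z,Z')$ with $S=(\chi^2_\nu)^{-1/2}$. The marginal law $\mu$ has density proportional to $(1+x^2)^{-(\nu+1)/2}$. Define $P_\rho$ on $L^2(\mu)$ by $\langle P_\rho\psi,\eta\rangle=\mathbb E\psi(X)\eta(Y)$.

**Lemma 2.** *Let $p=\min(\nu,2)$. There are positive semidefinite operators $Q_k$, not depending on $\rho$, such that $\sum_kQ_k=I$ and*
$$P_\rho=\sum_{k\ge0}\varphi_p(\rho)^kQ_k,\qquad|\rho|<1.$$

*Proof.* Mehler's formula, applied conditionally on $S$, gives $P_\rho=\sum_k\rho^kM_k$, where
$$\langle M_k\psi,\eta\rangle=\frac1{k!}\,\mathbb E\Big\{\mathbb E[\psi(SZ)He_k(Z)\mid S]\ \mathbb E[\eta(SZ)He_k(Z)\mid S]\Big\}.$$
The $M_k$ are positive semidefinite and sum to $I$, and $M_1$ annihilates even functions. This proves the lemma for $\nu\ge2$. From now on let $p=\nu<2$.

*Step 1: a differential operator.* On $C_c^\infty(\mathbb R)$ put
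$$H\psi=-(1+x^2)\psi''+(\nu-1)x\psi'.$$
Then $\langle H\psi,\psi\rangle=\int(1+x^2)(\psi')^2d\mu\ge0$. The substitution $g(s)=\psi(\sinh s)\cosh^{-\nu/2}s$ is a multiple of a unitary map onto $L^2(ds)$. It carries $H$ to
$$-\partial_s^2+\lambda_0-\tfrac\nu2\big(\tfrac\nu2+1\big)\operatorname{sech}^2s.$$
The potential is bounded, so $H$ is essentially self-adjoint. We denote its closure by $H$ as well. It commutes with the reflection $x\mapsto-x$.

An odd $g\in C_c^\infty$ can be written as $g=g_1\tanh$ with $g_1\in C_c^\infty$. Since $\tanh''=-2\operatorname{sech}^2\tanh$, integration by parts gives
$$\int\big((g')^2-2g^2\operatorname{sech}^2s\big)\,ds=\int(g_1')^2\tanh^2s\,ds\ge0.$$
As $\frac\nu2(\frac\nu2+1)\le2$, we conclude that
$$H\ge0,\qquad\text{and}\qquad H\ge\lambda_0\ \text{ on odd functions}.\tag{12}$$

*Step 2: a differential identity.* We claim that for $\psi,\eta\in C_c^\infty$,
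$$\mathcal D\langle P_\rho\psi,\eta\rangle=\langle P_\rho H\psi,\eta\rangle.\tag{13}$$
This is an analogue of Darboux's equation for spherical means.

Put $\rho=\sin\theta$, so that $\mathcal D=\partial_\theta^2+\nu\tan\theta\,\partial_\theta$. The joint density of $(X,Y)$ is proportional to $\{1+y^2+(x-\rho y)^2/(1-\rho^2)\}^{-(\nu+2)/2}$. We may therefore write
$$X=Y\sin\theta+RW\cos\theta,\qquad R=\sqrt{1+Y^2},$$
where $W$ is independent of $Y$ and has density proportional to $(1+w^2)^{-(\nu+2)/2}$. The derivatives of $X$ in $\theta$ satisfy
$$X_{\theta\theta}=-X,\qquad X_\theta^2=R^2(1+W^2)-(1+X^2),\qquad X_\theta\tan\theta=X-\frac{RW}{\cos\theta}.$$
For fixed $Y$ and $\theta$, regard $\psi'(X)$ as a function $F(W)$. These identities give
$$\mathcal D[\psi(X)]=(H\psi)(X)+\frac R{\cos\theta}\big[(1+W^2)F'(W)-\nu WF(W)\big].$$
The bracket has mean zero given $Y$, by integration by parts in $W$. Multiplying by $\eta(Y)$ and taking expectations proves (13). The compact supports justify differentiating under the expectation.

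*Step 3: spectral decomposition.* Comparing powers of $\rho$ in (13) gives
$$(k+1)(k+2)M_{k+2}=M_k(H+k^2-\nu k)\tag{14}$$
on $C_c^\infty$, and hence on the domain of $H$. Thus $M_kH$ agrees there with a bounded self-adjoint operator. It follows that $\langle H\psi,M_k\eta\rangle=\langle\psi,M_kH\eta\rangle$ for all $\psi,\eta$ in the domain. So $M_k$ preserves the domain and commutes with $H$. It therefore commutes with the spectral projections $\Pi(B)$ of $H$.

Fix $\psi\in L^2(\mu)$. Then
$$\tau_k(B)=\langle M_k\Pi(B)\psi,\psi\rangle=\langle M_k\Pi(B)\psi,\Pi(B)\psi\rangle$$
is a finite nonnegative measure on $[0,\infty)$. By (12), the function $\Pi([0,\lambda_0))\psi$ is even. Hence $\tau_1$ is carried by $[\lambda_0,\infty)$.

Applying (14) to $\Pi(B)\psi$ for bounded $B$ gives
$$(k+1)(k+2)\,\tau_{k+2}(d\lambda)=(\lambda+k^2-\nu k)\,\tau_k(d\lambda).$$
This is the recursion (7). Its factor is nonnegative for even $k$ when $\lambda\ge0$, and for odd $k$ when $\lambda\ge\lambda_0$. For $0\le\rho<1$, Tonelli's theorem now yields
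$$\langle P_\rho\psi,\psi\rangle=\int_{[0,\infty)} u^0_\lambda(\rho)\,\tau_0(d\lambda)+\int_{[\lambda_0,\infty)}u^1_\lambda(\rho)\,\tau_1(d\lambda).$$
By Lemma 1 and a second use of Tonelli's theorem,
$$\langle P_\rho\psi,\psi\rangle=\sum_kc_k(\psi)\,\varphi_p(\rho)^k,\qquad c_k(\psi)\ge0.$$
Letting $\rho\uparrow1$ gives $\sum_kc_k(\psi)=\|\psi\|^2$. Both sides are analytic on $(-1,1)$, so the identity holds on that whole interval.

Since $\varphi_p(0)=0$ and $\varphi_p'(0)>0$, each $c_k(\psi)$ is a fixed linear combination of the numbers $\langle M_j\psi,\psi\rangle$, $j\le k$. Let $Q_k$ be the same combination of the $M_j$. These operators have the stated properties. ∎

### A.4 Arbitrary kernels

For $\Psi\in L^2(\mu^n)$, Lemma 2 gives
$$\mathbb E\Psi(x)\Psi(y)=\langle P_\rho^{\otimes n}\Psi,\Psi\rangle=\sum_{k_1,\dots,k_n}\varphi_p(\rho)^{k_1+\dots+k_n}\big\langle(Q_{k_1}\otimes\dots\otimes Q_{k_n})\Psi,\Psi\big\rangle.$$
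The coefficients are nonnegative and sum to $\|\Psi\|^2$. This proves the first statement for finite sums $K(x,y)=\sum_a\Psi_a(x)\Psi_a(y)$ with $\sum_a\|\Psi_a\|^2\le1$.

A general kernel satisfies $|K|\le1$. It also satisfies $\iint K(x,y)g(x)g(y)\,d\mu^n d\mu^n\ge0$ for every bounded Borel $g$. To see this, take the expectation of its quadratic form at $N$ iid points, divide by $N^2$, and let $N\to\infty$.

Choose increasing finite partitions that generate the Borel sets of $\mathbb R^n$. Let $K^{(j)}$ be the $\mu^n\otimes\mu^n$-average of $K$ over products of cells of the $j$th partition. The matrix of averages is positive semidefinite with diagonal at most one, so $K^{(j)}$ is a finite sum of the above type. By martingale convergence, $K^{(j)}\to K$ almost everywhere. For $|\rho|<1$, the law of $(x,y)$ is absolutely continuous with respect to $\mu^n\otimes\mu^n$. Hence $\mathbb EK^{(j)}\to\mathbb EK$, and (10) proves the first statement.

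Necessity in the second statement follows from bounded convergence and (10). For sufficiency, $\sum c_kC_p^k$ is a kernel by the Schur product theorem, so it is enough to show $C_p\to\varphi_p(\rho)$.

In the representation (4), write $(\xi,\zeta)^\top=AU$. Taking $T^2\sim\chi^2_2$ and cancelling $\mathbb ET^p$ in (3) shows that
$$\frac{\mathbb E(\xi\zeta)^{\langle p/2\rangle}}{(\mathbb E|\xi|^p\,\mathbb E|\zeta|^p)^{1/2}}=\varphi_p(\rho).\tag{15}$$
By the strong law, $C_p\to\varphi_p(\rho)$ almost surely whenever $\mathbb ET^p<\infty$. This covers $\nu>2$.

For $p=\nu\le2$ we use the conditioning argument that [11] gives for $\nu=1$. Here $\mathbb P(T^\nu>t)\asymp1/t$. Hence $\max_{i\le n}T_i^\nu=O_P(n)$, while $n^{-1}\sum_iT_i^\nu\to\infty$ almost surely. For bounded $F$, the ratio $\sum_iT_i^\nu F(U_i)/\sum_iT_i^\nu$ has conditional mean $\mathbb EF(U)$ given the $T_i$. Its conditional variance is at most
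$$\|F\|_\infty^2\,\frac{\max_iT_i^\nu}{\sum_iT_i^\nu}=o_P(1).$$
Apply this to the three sums in $C_p$ and use (15). ∎

## B Proof of Theorem 2

**Sufficiency.** The function $\cos(s(\ell(y)-\ell(x)))$ is an inner product of two unit vectors in the plane. So (6) is a kernel by the Schur product theorem.

If $\mathbb ET^p<\infty$, then $C_p\to\varphi_p(\rho)$ almost surely, as shown above. The variable $\log|Y/X|=\log|\zeta|-\log|\xi|$ does not involve $T$. It is integrable, and its mean is $\log\sigma$ because $\zeta$ has the law of $\sigma\xi$. Thus $\ell(y)-\ell(x)\to\log\sigma$ almost surely. By dominated convergence, (6) tends to (5), and (5) is continuous.

**Necessity.** Let the kernels $K_n$ have limit $f\in\mathcal F_p$. Fix finitely many scales $\sigma_a>0$ and real weights $\alpha_a$ with $\sum_a|\alpha_a|\le1$. Then
$$\widetilde K_n(x,y)=\sum_{a,b}\alpha_a\alpha_bK_n(\sigma_ax,\sigma_by)$$
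is a kernel.

Take the data of Theorem 1 with $\nu>p$. The pair $(\sigma_aX,\sigma_bY)$ has the form (4), with scale ratio $\sigma_b/\sigma_a$ and a finite $p$th moment. So $\widetilde K_n$ converges in probability to
$$g(\rho)=\sum_{a,b}\alpha_a\alpha_bf(\rho,\sigma_b/\sigma_a).\tag{16}$$
Theorem 1 gives $g\in\mathcal P_{\min(\nu,2)}$. Since $g$ does not depend on $\nu$, letting $\nu\downarrow p$ in (10) gives $g\in\mathcal P_p$.

Symmetry of $K_n$ and exchangeability of $(X,Y)$ imply $f(\rho,\sigma)=f(\rho,1/\sigma)$. By (16), both $f(\cdot,1)$ and $\frac12\{f(\cdot,1)+f(\cdot,\sigma)\}$ lie in $\mathcal P_p$. We therefore have an expansion
$$f(\rho,\sigma)=\sum_kc_k(\sigma)\,\varphi_p(\rho)^k.$$
Such expansions are unique. So $c_k(\sigma)=c_k(1/\sigma)$, and (16) gives $\sum_{a,b}\alpha_a\alpha_bc_k(\sigma_b/\sigma_a)\ge0$. Thus $t\mapsto c_k(e^t)$ is a real, even, positive definite function. In particular $|c_k(\sigma)|\le c_k(1)$. Also $\sum_kc_k(1)\le1$.

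Every term of
$$f(\tfrac12,1)-f(\tfrac12,\sigma)=\sum_k\{c_k(1)-c_k(\sigma)\}\,\varphi_p(\tfrac12)^k$$
is nonnegative, and the left side tends to zero as $\sigma\to1$. So each $c_k$ is continuous at $1$. Bochner's theorem gives $c_k(\sigma)=\int\cos(s\log\sigma)\,m_k(ds)$, with $m_k\ge0$ of mass $c_k(1)$. This is (5).

If $f\in\mathcal F_q$ with $q>2$, the same argument with any $\nu>q$ gives (5) with $p=2$. The inclusion $\mathcal F_2\subset\mathcal F_q$ holds by definition. ∎

## C Proof of Theorem 3

**First statement.** By Theorem 2, $g=G(\varphi_p)$ for a nonconstant power series $G$ with nonnegative coefficients. For $\rho\ge\frac12$,
$$g''=G''(\varphi_p)(\varphi_p')^2+G'(\varphi_p)\varphi_p''\ge G'\big(\varphi_p(\tfrac12)\big)\,\varphi_p''.$$
The bound now follows from (8). If $p<q\le2$, then $\varphi_q$ belongs to $\mathcal F_q$ and violates the bound. Hence the inclusion $\mathcal F_p\subset\mathcal F_q$ is strict.

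**Second statement.** GMM is a kernel [10] and converges to $f_\infty$ when $\mathbb ET<\infty$ [11, Theorem 1]. So $f_\infty\in\mathcal F_1$.

Suppose that $f_\infty\in\mathcal F_p$ with $p<1$, and average over the scale:
$$F(\rho)=\int_{-1}^1(1-|t|)\,f_\infty(\rho,e^t)\,dt.$$
The triangular weight has a Fourier transform with values in $[0,1]$. So (5) gives $F=\sum_kb_k\varphi_p^k$ with summable $b_k\ge0$. Since $F$ is strictly increasing, $b_k>0$ for some $k\ge1$. With $\varepsilon=1-\rho$ small, (9) yields
$$F(1)-F(\rho)\ge b_k\{1-\varphi_p(\rho)\}\ge c\,\varepsilon^{(1+p)/2}.\tag{17}$$

On the other hand, in (1) we have $|\partial f_\infty/\partial d|\le2$ and $d^2=(1-\sigma)^2+2\sigma\varepsilon$. For $\sigma=e^t$ with $|t|\le1$, this gives
$$f_\infty(1,\sigma)-f_\infty(\rho,\sigma)\le\frac{4\sigma\varepsilon}{d+|1-\sigma|}\le\frac{C\varepsilon}{|t|+\sqrt\varepsilon}.$$
Integrating, $F(1)-F(\rho)=O(\varepsilon\log(1/\varepsilon))$. This contradicts (17).

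**Third statement.** Put $\alpha=\frac12\arccos\rho=\frac\pi4(1-\varphi_0(\rho))$. Then
$$f_\infty(\rho,1)=\frac{1-\sin\alpha}{1+\sin\alpha}=\tan^2\Big(\frac\pi4-\frac\alpha2\Big)=\tan^2\Big(\frac\pi8\big(1+\varphi_0(\rho)\big)\Big).$$
The tangent has nonnegative Taylor coefficients. So $\tan^2(\frac\pi8(1+z))$ is a power series in $z$ with nonnegative coefficients, and they sum to one. Theorem 2 applies. ∎

## D Proof of Theorem 4

By Theorem 2, $f(\cdot,1)=G(\varphi_p)$ with $G(z)=\sum c_kz^k$, $c_k\ge0$ and $\sum c_k\le1$. Since $G$ is not constant, $0<G<1$ on $(0,1)$. Write $u=v^\gamma$, where $0<\gamma<1$. Jensen's inequality, with the missing mass placed at zero, gives $G(v^\gamma)\le G(v)^\gamma$. Taking logarithms and dividing by $\log G(v)<0$ gives $e_f\ge\gamma=\log u/\log v$.

For the upper bound, let $g_1,g_2,\dots$ be iid standard normal vectors in $\mathbb R^n$. Fix $t>0$, put $h(0)=0$, and otherwise let
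$$h(x)=\min\big\{j:\ \langle g_j,x^{\langle p/2\rangle}\rangle>t\,\|x^{\langle p/2\rangle}\|_2\big\}.$$
For nonzero vectors the collision probability is $J_t(C_p(x,y))$, where
$$J_t(s)=\frac{\mathbb P(\min(Z,Z')>t)}{\mathbb P(\max(Z,Z')>t)}$$
and $Z,Z'$ are standard normal with correlation $s$. Since $J_t$ is continuous, the collision probability converges to $J_t(\varphi_p(\rho))$ whenever $\mathbb ET^p<\infty$.

For $0<s<1$ and $t\to\infty$, the logarithms of the numerator and denominator are asymptotic to $-t^2/(1+s)$ and $-t^2/2$. Hence
$$\log J_t(s)\sim-\frac{t^2}2\cdot\frac{1-s}{1+s}.$$
Letting $t\to\infty$ proves the upper bound.

As $r\to0$, both bounds are asymptotic to $(1-u)/(1-v)$. By (9), this ratio tends to $c^{-\min(1+p,2)}$. ∎

## E Proof of Theorem 5

Given $i$ and $j$, the bins of $x$ and $y$ coincide with probability $(1-|t_i-t_j|/\delta)_+$. The second arguments of $\epsilon$ coincide exactly when $s_i=s_j$, and $s_i1\{s_i=s_j\}=(s_i+s_j)/2$. Distinct arguments give independent signs. Hence $K_\delta(x,y)=\mathbb E_h[h(x)h(y)]$, which proves the opening statement.

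The statistic $K_\delta$ depends only on the ratios $y_i/x_i$ and is unchanged when $y$ is multiplied by a positive constant. So its law does not depend on $T$ or $\sigma$, and we take $\sigma=1$. Then $Y/X$ is Cauchy with location $\rho$ and scale $\sqrt{1-\rho^2}$. The pair $(s,t)\in\{\pm1\}\times\mathbb R$ has density $q$ and score $\Lambda$ given by
$$q(s,t)=\frac{\sqrt{1-\rho^2}}{2\pi(\cosh t-s\rho)},\qquad\Lambda=\partial_\rho\log q=\frac s{\cosh t-s\rho}-\frac\rho{1-\rho^2}.$$
The score is bounded, locally uniformly in $\rho$, which justifies the differentiations below.

The construction works because $\psi_0(s,t)=s\,q(s,t)$ is an affine function of the score:
$$\psi_0=\frac{\sqrt{1-\rho^2}}{2\pi}\,\Lambda+\frac\rho{2\pi\sqrt{1-\rho^2}}.\tag{18}$$
Since $\mathbb E\Lambda=0$, the last term equals $\mathbb E\psi_0=\sum_ss\int q^2dt$. Differentiating this equality in $\rho$ gives
$$\frac1{2\pi(1-\rho^2)^{3/2}}=2\,\mathbb E[\psi_0\Lambda]=\frac{\sqrt{1-\rho^2}}\pi\,\mathbb E\Lambda^2.$$
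Therefore $I:=\mathbb E\Lambda^2=1/\{2(1-\rho^2)^2\}$.

Now $K_\delta$ is a U-statistic of order two with bounded summands. Let $L_\delta(\rho)$ be its mean. The conditional mean of a summand, given one observation $(s,t)$, is $\delta\psi_\delta(s,t)$, where
$$\psi_\delta(s,t)=\int_{-1}^1(1-|z|)\,\psi_0(s,t+\delta z)\,dz.$$
Hoeffding's central limit theorem [8] gives
$$n^{1/2}(K_\delta-L_\delta)\xrightarrow{D}N\big(0,\,4\delta^2\operatorname{Var}\psi_\delta\big).$$
Differentiating the mean gives $L_\delta'=2\delta\,\mathbb E[\psi_\delta\Lambda]$.

The function $L_\delta$ is odd, because $K_\delta(x,-y)=-K_\delta(x,y)$ almost surely. It tends to $1$ as $\rho\uparrow1$, because then $Y/X\to1$ in probability. By Theorem 2 it is a nonzero odd series in $\varphi_0$ with nonnegative coefficients, so $L_\delta'>0$ for $\rho\ne0$. At $\rho=0$ we have $\psi_\delta\Lambda>0$ pointwise, so $L_\delta'(0)>0$ as well. The delta method now gives asymptotic normality of $\hat\rho_\delta$, with
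$$V_\delta=\frac{\operatorname{Var}\psi_\delta}{(\mathbb E[\psi_\delta\Lambda])^2}.$$

The triangular weight is symmetric and $\partial_t^2\psi_0$ is bounded, so $\|\psi_\delta-\psi_0\|_\infty=O(\delta^2)$. Write $\psi_\delta-\mathbb E\psi_\delta=\gamma_\delta\Lambda+e_\delta$ with $\mathbb E[e_\delta\Lambda]=0$. By (18), $\gamma_\delta\to\sqrt{1-\rho^2}/(2\pi)$ and $\mathbb Ee_\delta^2=O(\delta^4)$. Consequently,
$$V_\delta=\frac1I+\frac{\mathbb Ee_\delta^2}{\gamma_\delta^2I^2}=2(1-\rho^2)^2+O(\delta^4).\qquad∎$$
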